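\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}

\title{The Deep Decoder Fits Little Noise:\\ A Short Proof by Comparing Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Untrained neural networks with few parameters are effective image denoisers.
Heckel and Hand explained this for their deep decoder by bounding the fraction of Gaussian noise that a one-layer network can fit.
Their proof rests on a formula for the number of regions of a hyperplane arrangement and on two chi-squared tail inequalities.
In this paper, we give a short proof that needs none of these: the noise vectors in the unit ball that can be fitted are covered by a few ellipsoids, whose volumes are determinants.
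The proof keeps the constant $20$ of the original bound, halves the failure probability, and drops the assumptions on the number of channels.
We also show that the printed statement needs a correction.
It contains the logarithm of the input dimension $n_0$, where the original argument yields that of the output dimension $n$, and it can fail when $n\ge n_0^{100}$.
We prove the bound with $\log n$ for all dimensions, and exactly as printed whenever $4n\le n_0^{13/2}$, which includes the upsampling used in the deep decoder.
\end{abstract}

\section{Introduction}

An image model is useful for denoising if it approximates images well and noise poorly.
For a linear model the second property is a matter of dimension: an $\ell$-dimensional subspace of $\R^n$ captures on average a fraction $\ell/n$ of the energy of white noise.
Heckel and Hand~\cite{HH19} introduced a nonlinear model, an untrained network called the deep decoder, and showed that its one-layer version behaves in the same way, up to a logarithmic factor.

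Their proof places the range of the network in a union of subspaces.
It counts the subspaces with a theorem on partitions of space by hyperplanes~\cite{Win66}, followed by an estimate of binomial sums.
It then controls the projected noise and the total noise separately, with two chi-squared inequalities~\cite{LM00}, and balances the two error terms with an assumption on the dimensions.

In this paper, we keep the union of subspaces and replace everything after it by linear algebra.
We contribute the following.
\begin{itemize}
\item The probability estimate is a single volume computation.
Shrinking a subspace by a factor of two shortens every vector that is correlated with it, and changes volumes by a known factor.
No concentration inequality is used, and the norm of the noise is never estimated.
\item The count needs no hyperplane arrangements.
In a network with $k$ channels, the activation pattern of a channel is determined by $k$ pixel positions and $k$ bits.
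This holds for every $k$ and needs no general position.
\item We correct the statement.
The printed bound is false for very large upsampling factors.
We prove it as printed under a polynomial restriction on that factor, show that such a restriction is necessary, and prove without restriction the bound that the original argument yields.
\end{itemize}

Section~\ref{sec:model} recalls the network and the original claim, and Section~\ref{sec:result} states the bound we prove.
Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:discussion} compares the two proofs and gives the counterexample.
The complete proof of the bound is in Appendix~\ref{app:main}.

\section{The one-layer deep decoder}\label{sec:model}

Fix an input $B_0\in\R^{n_0\times k}$ with $k$ channels and an upsampling matrix $U_0\in\R^{n\times n_0}$.
The weights are $C=(C_0,c_1)$, with $C_0\in\R^{k\times k}$ and $c_1\in\R^k$, and the network generates the image
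\begin{equation}\label{eq:before}
G(C)=\relu(U_0B_0C_0)\,c_1\in\R^n,
\end{equation}
where $\relu(x)=\max(x,0)$ acts entrywise.
Heckel and Hand also mention an earlier design, which upsamples after the nonlinearity:
\begin{equation}\label{eq:after}
G(C)=U_0\,\relu(B_0C_0)\,c_1 .
\end{equation}
We treat both at once by writing
\begin{equation}\label{eq:general}
G(C)=U\,\relu(AC_0)\,c_1,\qquad A\in\R^{m\times k},\quad U\in\R^{n\times m}.
\end{equation}
Here, $m$ is the number of pixels to which the nonlinearity is applied, so $m=n$ in~\eqref{eq:before} and $m=n_0$ in~\eqref{eq:after}.

Throughout, $\eta\sim\mathcal N(0,\sigma I_n)$ with $\sigma>0$, logarithms are natural, and $\min_C$ may be read as an infimum.
The inequality of interest is
\begin{equation}\label{eq:goal}
\min_C\norm{G(C)-\eta}^2\;\ge\;\norm{\eta}^2\left(1-20\,\frac{k^2\log N}{n}\right).
\end{equation}
The claim of~\cite[Prop.~1]{HH19} is that for the network~\eqref{eq:before}, with arbitrary $U_0$ and $B_0$ and with $k^2\log(n_0)/n\le 1/32$, inequality~\eqref{eq:goal} holds for $N=n_0$ with probability at least $1-2n_0^{-k^2}$.

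\section{How much noise the decoder can fit}\label{sec:result}

Whether a given fraction of the noise can be fitted depends only on the direction of the noise.
The probability that this happens is therefore the proportion of the unit ball occupied by a cone.
Covering that part of the ball by ellipsoids gives the following bound.

\begin{proposition}\label{prop:main}
Let $G$ be the network~\eqref{eq:general}, with arbitrary $k,m,n\ge1$ and arbitrary matrices $A$ and $U$.
For every $t\in(0,1)$,
\begin{equation}\label{eq:tail}
\Prob\left[\min_C\norm{G(C)-\eta}^2<(1-t)\norm{\eta}^2\right]\;\le\;(4m)^{k^2}e^{-3nt/8}.
\end{equation}
In particular, if $N^{13/2}\ge 4m$, then~\eqref{eq:goal} holds with probability at least $1-N^{-k^2}$.
\end{proposition}

The original claim is empty for $n_0=1$, so let $n_0,n\ge2$.
Since $2^{11/2}>16$, the proposition gives~\eqref{eq:goal}, for all $k$, $U_0$ and $B_0$, in each of the following cases.
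\begin{itemize}
\item[(a)] \textbf{The printed statement:} network~\eqref{eq:before} with $N=n_0$, whenever $4n\le n_0^{13/2}$.
This covers a layer of the deep decoder, where $n=4n_0$, for every $n_0$.
It also covers a single jump from the $16\times16$ input of~\cite{HH19} to its $512\times512$ output.
\item[(b)] \textbf{The corrected statement:} network~\eqref{eq:before} with $N=n$, for all dimensions.
\item[(c)] \textbf{The printed bound for the earlier design:} network~\eqref{eq:after} with $N=n_0$, for all dimensions.
\end{itemize}
The condition in (a) does not appear in~\cite{HH19}.
Section~\ref{sec:counter} shows that it cannot be omitted.

\section{Related work}\label{sec:related}

Covering the range of a ReLU network by subspaces is a standard device.
Bora et al.~\cite{BJPD17} used it for compressive sensing with trained generators, and Heckel et al.~\cite{HHHV18} combined it with chi-squared inequalities for denoising.
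Jagatap and Hegde~\cite{JH19} applied it to compressive sensing with untrained networks.
A recent refinement by Scott, Plan and Y{\i}lmaz~\cite{SPY26} again counts the pieces through hyperplane arrangements.
An approach through Lipschitz continuity~\cite{Hec19} avoids the count, but needs bounds on the weights and the input, which are not available here.

Closest to this paper is the proof of Heckel and Hand~\cite{HH19}, which is also the one outlined in the survey~\cite{SHRHE22}.
We know of no other proof of their proposition.
The subspaces in the first paragraph of Appendix~\ref{app:main} are theirs.

Our two replacement steps adapt classical ideas.
Bounding a spherical cap by enclosing its cone in a smaller ball is an argument found in Ball's lectures~\cite{Bal97} and in a note of Tkocz~\cite{Tko12}.
We use an ellipsoid in place of the ball.
For a single subspace, the resulting estimate is a geometric form of the Chernoff bound of Dasgupta and Gupta~\cite{DG03}.
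Describing a threshold function by a vertex of a polyhedron is familiar from threshold logic~\cite{MTT61}, and charging regions to vertices is a textbook way of counting them~\cite[Sec.~6.1]{Mat02}.
Our counterexample uses the observation of~\cite{Hec19} that a decoder with linear upsampling generates piecewise linear signals.
None of these results is assumed in our proofs.

\section{Discussion of the proof and the statement}\label{sec:discussion}

\subsection{What the volume argument saves}

The original proof bounds the ratio $\norm{P_S\eta}^2/\norm{\eta}^2$, where $P_S$ projects onto a subspace $S$, by treating numerator and denominator separately.
The denominator contributes a failure probability of $e^{-n/16}$, and the assumption $k^2\log(n_0)/n\le1/32$ is there to absorb this term.
A volume comparison handles the ratio directly.
This removes the two tail inequalities, the second error term, and the assumption.

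Likewise, the exact number of regions of an arrangement is more than the bound needs, since only its logarithm enters.
The original proof estimates a sum of binomial coefficients by $n^k$, under the condition $k\ge5$.
Encoding the patterns gives a bound that is already a $k$-th power, for every $k$.
It also covers zero activations and repeated or dependent rows of $A$ without a separate argument.

Like the original proposition, our result concerns one layer without channel normalization.

\subsection{The output dimension must enter the logarithm}\label{sec:counter}

The proof in~\cite{HH19} bounds the number of subspaces by $n^{k^2}$, but its final union bound uses $n_0^{k^2}$.
The smaller count is valid for the network~\eqref{eq:after}, but not for~\eqref{eq:before}.
What that argument yields is therefore (b) and (c), under the conditions $k\ge5$ and $k^2\log(N)/n\le1/32$, and with failure probability $2N^{-k^2}$.

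No other argument can close this gap.
After linear upsampling, three channels suffice to produce a spike at any output pixel, and the largest of $n$ noise entries has energy of order $\log n$.

\begin{proposition}\label{prop:counter}
Consider the network~\eqref{eq:before} with $k=3$ and $n_0\ge2$.
Let $U_0$ interpolate linearly from $n_0$ to $n$ equispaced points of $[0,1]$, endpoints included, and let the columns of $B_0$ be the samples of the functions $1$, $x$ and $0$.
Let $n\to\infty$, with $n_0$ fixed or, more generally, with $n\ge n_0^{100}$.
Then the probability that~\eqref{eq:goal} holds with $N=n_0$ tends to zero.
\end{proposition}

For these networks, $k^2\log(n_0)/n\le1/32$ holds for large $n$, so the printed statement would give a probability of at least $1-2^{-8}$.
Thus a polynomial relation between $n$ and $n_0$, as in (a), is necessary.
We have not optimized the exponents $13/2$ and $100$.
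The example is far from the dimensions used in practice, and it does not affect the explanation of denoising given in~\cite{HH19}.

\newpage
\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

Let $V\subseteq\R^m$ be the column space of $A$.
The \emph{pattern} of $x\in V$ is the diagonal zero-one matrix $W=\diag(x>0)$, so that $\relu(x)=Wx$.
The $k$ columns of $AC_0$ lie in $V$.
If $W_1,\dots,W_k$ are their patterns, then $G(C)$ lies in the subspace
\[
S=UW_1V+\dots+UW_kV,\qquad \dim S\le k^2 .
\]
By the following lemma, proved below, there are at most $(2m)^{k^2}$ such subspaces.

\begin{lemma}\label{lem:patterns}
The vectors of $V$ have at most $(2m)^k$ different patterns.
\end{lemma}

Let $P_S$ be the orthogonal projection onto $S$, and let $K$ be the open cone of all $z\in\R^n$ with $\norm{P_Sz}^2>t\norm{z}^2$ for at least one of these subspaces.
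The squared distance from $\eta$ to $S$ is $\norm{\eta}^2-\norm{P_S\eta}^2$, so the event in~\eqref{eq:tail} implies $\eta\in K$.

Let $\mathcal B$ be the unit ball of $\R^n$.
Every $z\in K\cap\mathcal B$ satisfies, for some $S$,
\[
\norm{(I-\tfrac12P_S)z}^2=\norm{z}^2-\tfrac34\norm{P_Sz}^2\le 1-\tfrac34t .
\]
Since $\det(I-\frac12P_S)=2^{-\dim S}$, this inequality defines an ellipsoid of volume $2^{\dim S}(1-\frac34t)^{n/2}\vol(\mathcal B)$.
The direction of $\eta$ is uniformly distributed, so adding the volumes of the ellipsoids gives
\[
\Prob[\eta\in K]
=\frac{\vol(K\cap\mathcal B)}{\vol(\mathcal B)}
\le(2m)^{k^2}\,2^{k^2}\left(1-\tfrac34t\right)^{n/2}
\le(4m)^{k^2}e^{-3nt/8}.
\]
This is~\eqref{eq:tail}.
For the last claim, take $t=20k^2\log(N)/n$.
If $t\ge1$, then~\eqref{eq:goal} is trivial.
Otherwise it fails with probability at most $(4mN^{-15/2})^{k^2}\le N^{-k^2}$.
\qed

\subsection{Proof of Lemma~\ref{lem:patterns}}

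Fix a pattern $W$.
By scaling, some $y\in V$ with pattern $W$ has no entry in the open interval $(0,1)$.
Choose such a $y$ for which $J=\{i: y_i\in\{0,1\}\}$ is as large as possible.

Suppose that a nonzero $u\in V$ vanishes on $J$.
Move $y$ along the line $y+\R u$ to the nearest point at which a further entry equals $0$ or $1$.
The entries in $J$ stay fixed, and no other entry crosses $0$ or $1$ on the way.
The new vector thus has pattern $W$, no entry in $(0,1)$, and a larger set $J$, a contradiction.

Hence the coordinates in $J$ span the dual space of $V$, and some $r=\dim V\le k$ of them form a basis.
So $y$, and with it $W$, is determined by $r$ pairs $(i,y_i)\in\{1,\dots,m\}\times\{0,1\}$.
There are at most $(2m)^k$ choices for these pairs.
\qed

\section{Proof of Proposition~\ref{prop:counter}}

Linear interpolation reproduces affine functions, so the column space of $U_0B_0$ consists of all vectors $(a+bi)_{i=1}^n$ with $a,b\in\R$.
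For integers $i$ and $j$,
\[
\relu(i-j+1)-2\,\relu(i-j)+\relu(i-j-1)=
\begin{cases}1,&i=j,\\0,&i\ne j.\end{cases}
\]
The range of $G$ therefore contains every multiple of every standard basis vector, and
\[
\min_C\norm{G(C)-\eta}^2\le\norm{\eta}^2-\max_j\eta_j^2 .
\]
By scaling, we may take $\sigma=1$.
If~\eqref{eq:goal} holds with $k=3$ and $N=n_0\le n^{1/100}$, then
\[
\max_j\eta_j^2\le180\log(n_0)\frac{\norm{\eta}^2}{n}\le1.8\log(n)\frac{\norm{\eta}^2}{n}.
\]
Put $\tau=\sqrt{1.9\log n}$.
By the law of large numbers, the right-hand side is at most $\tau^2$ with probability tending to one.
On the other hand, integrating the Gaussian density over $[\tau,\tau+1]$ gives
\[
p:=\Prob[\eta_1>\tau]\ge(2\pi)^{-1/2}e^{-(\tau+1)^2/2}=n^{-0.95-o(1)}.
\]
Thus $\Prob[\max_j\eta_j^2\le\tau^2]\le(1-p)^n\le e^{-np}\to0$, and the probability of~\eqref{eq:goal} tends to zero.
\qed

\end{document}
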